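\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Id}{\operatorname{Id}}

\title[A barrier proof for random inner-product kernel matrices]
{A Barrier Proof of Norm Convergence for Random Inner-Product Kernel Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Fan and Montanari proved that, for Gaussian data and an odd kernel function,
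the norm of a random inner-product kernel matrix tends almost surely to the
edge of its limiting spectral law. We give a short proof of this theorem.
The kernel matrix is essentially a Schur complement in a larger symmetric
matrix, in which each column is nearly isotropic given the earlier ones. We
reveal these columns one at a time, move a barrier at constant speed, and keep
track of a single resolvent trace. The argument uses no moment combinatorics,
polynomial approximation, or comparison with another ensemble, and it
identifies the limits of both extreme eigenvalues.
\end{abstract}
\maketitle

\section{Introduction}
Let $X_1,\ldots,X_p$ be independent $\N(0,\Id)$ vectors in $\R^n$, forming the
rows of $X \in \R^{p \times n}$. A function $k:\R \to \R$ determines the
$p \times p$ kernel matrix
\begin{equation}\label{eq:K}
K(X)_{ij}=\begin{cases}
\frac{1}{\sqrt{n}}\,k\big(X_i^TX_j/\sqrt{n}\big) & i \neq j\\
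0 & i=j.\end{cases}
\end{equation}
We are interested in its extreme eigenvalues when $k$ is fixed,
$n \to \infty$, and $p=p(n)$ satisfies $p/n \to \gamma \in (0,\infty)$. All
limits below refer to this regime.

When $k$ is a threshold function, $K(X)$ is the off-diagonal part of a
thresholded sample covariance matrix of pure noise. Its top eigenvalue is thus
the level that a signal has to exceed in the covariance thresholding method for
sparse PCA \cite{KNV,DM}. Fan and Montanari \cite{FM} determined the limit of
$\|K(X)\|$ for odd $k$. The purpose of this paper is to give a simpler proof of
their theorem.

\subsection{The limit measure}
For $\xi \sim \N(0,1)$, put $a:=\E[\xi k(\xi)]$ and $\nu:=\E[k(\xi)^2]$. The
bulk of the spectrum is described by \cite[Theorem 3.4 and Remark 3.2]{CS},
which we quote in the normalization of \cite{FM}.

\begin{theorem}[Cheng, Singer]\label{thm:CS}
Let $q$ and $q_n$ be the densities of $\xi$ and $X_1^TX_2/\sqrt{n}$. Assume
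that $\E[k(\xi)]=0$, $\nu<\infty$, and $\int k^2|q_n-q| \to 0$. With
probability one, the empirical spectral measure of $K(X)$ then converges weakly
to a deterministic probability measure $\mu_{a,\nu,\gamma}$. Its Stieltjes
transform $m(z)=\int (x-z)^{-1}\mu_{a,\nu,\gamma}(dx)$ satisfies
\begin{equation}\label{eq:stieltjes}
-\frac{1}{m(z)}=z+a-\frac{a}{1+a\gamma m(z)}+\gamma(\nu-a^2)m(z),
\qquad z \in \C^+.
\end{equation}
\end{theorem}

We need only one property of this measure. Define
\[\Lambda(g):=\frac{1}{g}+\gamma(\nu-a^2)g+\frac{a}{1-a\gamma g}-a.\]

\begin{proposition}\label{prop:edge}
Every real $\lambda>\sup \supp(\mu_{a,\nu,\gamma})$ equals $\Lambda(g)$ for
some $g>0$ with $a\gamma g<1$.
\end{proposition}
\begin{proof}
To the right of the support, $g=g(\lambda):=-m(\lambda)$ is positive and
continuous, and it tends to 0 as $\lambda \to \infty$. Multiplying
(\ref{eq:stieltjes}) by $1+a\gamma m(z)$ and letting $z \to \lambda$ gives
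\[(1-a\gamma g)\big(\lambda+a-\gamma(\nu-a^2)g-1/g\big)=a.\]
The factor $1-a\gamma g$ never vanishes: this follows from the identity if
$a \neq 0$, and is trivial if $a=0$. It tends to 1 as $\lambda \to \infty$, so
it is always positive. Dividing by it gives $\lambda=\Lambda(g)$.
\end{proof}

\subsection{Main results}
Call $k$ \emph{admissible} if it is odd and locally Lipschitz, and if there are
$A,\beta>0$ such that $|k'(x)| \leq Ae^{\beta|x|}$ for almost every $x$.

\begin{theorem}\label{thm:main}
If $k$ is admissible, then $\mu_{a,\nu,\gamma}$ has compact support, and almost
surely
\[\lambda_{\max}(K(X)) \to \max \supp(\mu_{a,\nu,\gamma}),\qquad
\lambda_{\min}(K(X)) \to \min \supp(\mu_{a,\nu,\gamma}).\]
In particular, $\|K(X)\| \to \max\{|x|:x \in \supp(\mu_{a,\nu,\gamma})\}$
almost surely.
\end{theorem}

For continuously differentiable admissible $k$, the last assertion is the main
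theorem of Fan and Montanari \cite[Theorem 1.4]{FM}. They deduce the limit of
$\lambda_{\max}$ when $a \geq 0$ \cite[Corollary 1.5]{FM}. We obtain Theorem
\ref{thm:main} from the following bound, whose proof does not use Theorem
\ref{thm:CS}.

\begin{theorem}\label{thm:upper}
Let $k$ be admissible, and let $g>0$ satisfy $a\gamma g<1$. Then almost surely
\[\limsup_{n \to \infty} \lambda_{\max}(K(X)) \leq \Lambda(g).\]
\end{theorem}

\subsection{Related literature}
The proof in \cite{FM} approximates $k$ by a polynomial and controls the error
with a multiscale covering argument. For the polynomial, it compares moments of
order $\log n$ with those of a deformed GUE matrix by means of a map between
labeled graphs, and then invokes a theorem on the norm of that ensemble. This
route also yields a non-asymptotic norm bound, and a result for polynomial
kernels with non-Gaussian entries. We neither use nor reprove those two results.

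Among later works, Kogan, Nandy, and Huang \cite{KNH} study the extreme
eigenvalues when $p$ grows like a power of $n$, again by counting labeled
graphs. Feldman, Misiakiewicz, and Romanov \cite{FMR} build on \cite{FM} to
treat spiked models and piecewise smooth kernels. Theorem \ref{thm:CS} has been
extended to other entry distributions and scalings in \cite{DV,LY,DLMY}.

Our argument is a version of the barrier method of Batson, Spielman, and
Srivastava \cite{BSS}, which Srivastava and Vershynin \cite{SV} applied to
sample covariance matrices. The work closest to ours in technique is that of
Chafa\"i and Tikhomirov \cite{CT}, who made the method asymptotically sharp for
such matrices. The waiting steps in Section \ref{sec:barrier} are a simple form
of their ``regularity shifts''. These three papers concern sums of rank-one
matrices. It is remarked in \cite{CT} that it is unclear how to adapt the method
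to symmetric random matrices, and in \cite{FM} that (\ref{eq:K}) lacks the
rank-one structure. We replace rank-one updates by the addition of a row and a
column to a linearization of $K(X)$.

The remaining ingredients are familiar. Linearization comes from \cite{HT},
and from \cite{And} in its Schur complement form. Separating the linear part of
$k$ and taking Schur complements row by row both go back to \cite{CS}. Lemma
\ref{lem:column} is a variant of known estimates for random features: see
\cite{EK,FW} for the covariance and \cite{LLC} for quadratic forms.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for
the Frobenius norm, and $\succeq$, $\succ$ for the semidefinite order. A scalar
$z$ stands for $z\Id$ in matrix expressions. Rows of matrices are regarded as
column vectors, and scalar functions act on vectors entrywise. Constants $C,c>0$
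do not depend on $n$ and may change from line to line.

\section{Overview of proof}\label{sec:overview}
Here we introduce the linearization, outline the proof of Theorem
\ref{thm:upper}, and deduce Theorem \ref{thm:main} from it.

It is enough to prove Theorem \ref{thm:upper} when
\begin{equation}\label{eq:normalization}
a \neq 0 \qquad \text{and} \qquad \nu-a^2=1.
\end{equation}
Indeed, replacing $(k,g)$ by $(ck,g/c)$ with $c>0$ multiplies both sides of the
bound by $c$, so the theorem then holds whenever $a \neq 0$ and $\nu>a^2$. An
arbitrary admissible $k$ is the average of the kernels $k(x) \pm \eps x^3$, and
these have both properties for all small $\eps>0$. As $\lambda_{\max}$ is convex
and $\Lambda(g)$ is continuous in $(a,\nu)$ on the open set $\{a\gamma g<1\}$,
the general case follows by letting $\eps \to 0$.

Under (\ref{eq:normalization}), the function $f(x):=k(x)-ax$ is admissible,
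with $\E[\xi f(\xi)]=0$ and $\E[f(\xi)^2]=1$. Let $N$ be the matrix (\ref{eq:K})
for the kernel $f$, and let $Y:=X/\sqrt{n}$. Then
\begin{equation}\label{eq:split}
K(X)=N+aYY^T-a\diag(\|Y_1\|^2,\ldots,\|Y_p\|^2).
\end{equation}

\begin{definition}\label{def:L}
For a parameter $\theta \in \R$ and $0 \leq i \leq p$, let $L_i$ be the upper
left $(n+i) \times (n+i)$ block of
\[L:=\begin{pmatrix} \theta \Id_n & Y^T \\ Y & N \end{pmatrix}.\]
Thus $L_0=\theta\Id_n$, and for $i \geq 1$,
\[L_i=\begin{pmatrix} L_{i-1} & v_i \\ v_i^T & 0 \end{pmatrix},\qquad
v_i:=\frac{1}{\sqrt{n}}\big(X_i,\,f(Y_1^TX_i),\ldots,f(Y_{i-1}^TX_i)\big)
\in \R^{n+i-1}.\]
\end{definition}

At $z=\theta+1/a$, the Schur complement of the first block of $z-L$ is
$z-N-aYY^T$. We want to show that it is positive definite, and we do so in two
steps.
\begin{enumerate}
\item Because the Hermite expansion of $f$ starts in degree three, the
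covariance of $\sqrt{n}\,v_i$ given $X_1,\ldots,X_{i-1}$ is close to the
identity. The columns of $L$ therefore behave like those of a Wigner matrix.
Proposition \ref{prop:forms} below, proved in Section \ref{sec:forms}, is the
precise statement.
\item We let $i$ and $z$ increase together and follow $\Tr R$, where
$R=(z-L_i)^{-1}$. Adding a column $v$ keeps the Schur complement positive
definite if the pivot $z-v^TRv \approx z-n^{-1}\Tr R$ is positive. If the pivot
is at least $1/g$, the trace grows by at most
$g+gv^TR^2v$, which is about $g+(g/n)\Tr R^2$ on average. Increasing $z$ by
$g/n$ cancels the second term. So $n^{-1}\Tr R$ grows no faster than $z$, and
the pivot stays above $1/g$. When $\Tr R^2$ is too large for step (1) to apply,
we increase $z$ without adding a column. This lowers $\Tr R$ by a large amount,
so it can happen only rarely. Section \ref{sec:barrier} carries this out.
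\end{enumerate}

\begin{proposition}\label{prop:forms}
Fix $M>0$. For each $n$ and $1 \leq i \leq p$, let $G_i$ be a real symmetric
matrix of size $n+i-1$ that is a measurable function of $X_1,\ldots,X_{i-1}$
and satisfies $\Tr G_i^2 \leq Mn$. Set
$\Delta_i:=v_i^TG_i^2v_i-n^{-1}\Tr G_i^2$. Then almost surely
\[\max_{i \leq p} \Big|v_i^TG_iv_i-\frac{1}{n}\Tr G_i\Big| \to 0
\qquad \text{and} \qquad
\max_{i \leq p} \Big|\frac{1}{n}\sum_{j \leq i} \Delta_j\Big| \to 0.\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}, given Theorem \ref{thm:upper}]
Let $k$ be any admissible kernel. We first check that Theorem \ref{thm:CS}
applies. Since $k$ is odd and $|k(x)| \leq Ce^{\beta|x|}$, we have
$\E[k(\xi)]=0$ and $\nu<\infty$. Given $X_1$, the variable $Y_1^TX_2$ is
$\N(0,s^2)$ with $s=\|Y_1\|$, and $s \to 1$ in probability. Hence
$q_n(x)=\E[s^{-1}q(x/s)] \to q(x)$ for $x \neq 0$ by bounded convergence, and
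$\int |q_n-q| \to 0$ by Scheff\'e's lemma. Also
$\int e^{tx}q_n(x)\,dx=(1-t^2/n)^{-n/2}$ for $t^2<n$, so $\int k^4q_n$ is
bounded for large $n$. By Cauchy--Schwarz,
\[\Big(\int k^2|q_n-q|\Big)^2 \leq \int k^4(q_n+q) \cdot \int |q_n-q| \to 0.\]

Let $\lambda_+:=\sup \supp(\mu_{a,\nu,\gamma})$. Theorem \ref{thm:CS} gives
$\liminf \lambda_{\max}(K(X)) \geq \lambda_+$ almost surely, so
$\lambda_+<\infty$ by Theorem \ref{thm:upper} with any small $g$. For each
$\lambda>\lambda_+$, Proposition \ref{prop:edge} and Theorem \ref{thm:upper}
give $\limsup \lambda_{\max}(K(X)) \leq \lambda$ almost surely. Therefore
$\lambda_{\max}(K(X)) \to \lambda_+$ almost surely. Replacing $k$ by $-k$
negates $K(X)$ and reflects its limit measure, which gives the claim for
$\lambda_{\min}$.
\end{proof}

\section{Concentration of quadratic forms}\label{sec:forms}
We prove Proposition \ref{prop:forms} using three classical facts.
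\begin{itemize}
\item (Mehler's formula.) If $\xi,\xi'$ are jointly Gaussian and standard, with
correlation $\rho$, then the orthonormal Hermite polynomials satisfy
$\E[h_l(\xi)h_{l'}(\xi')]=\rho^l\,\mathbf{1}\{l=l'\}$.
\item (Maurey--Pisier inequality \cite[Theorem 2.2]{Pis}.) For
$Z \sim \N(0,\Id_n)$, $l \geq 1$, and locally Lipschitz $F:\R^n \to \R$ with
$\E|F(Z)|<\infty$,
\begin{equation}\label{eq:pisier}
\E|F(Z)-\E F(Z)|^l \leq C_l\,\E\|\nabla F(Z)\|^l,
\end{equation}
where $C_l$ depends only on $l$.
\item (Burkholder's inequality \cite{Bur}.) For martingale differences
$\zeta_1,\ldots,\zeta_i$,
\begin{equation}\label{eq:burkholder}
\E\Big(\sum_{j \leq i} \zeta_j\Big)^8
\leq C\,\E\Big(\sum_{j \leq i} \zeta_j^2\Big)^4
\leq Ci^4\max_{j \leq i} \E\zeta_j^8.
\end{equation}
\end{itemize}

\begin{definition}
A matrix $U \in \R^{r \times n}$ with $0 \leq r \leq p$ is \emph{regular} if
$\|U\| \leq 2+\sqrt{\gamma}$ and its rows satisfy
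$|U_j^TU_{j'}-\mathbf{1}\{j=j'\}| \leq n^{-2/5}$ for all $j,j'$.
\end{definition}

Deleting rows preserves regularity. For large $n$, the first condition fails
for $Y$ with probability at most $2e^{-cn}$ \cite[Corollary 5.35]{Ver}. By
Bernstein's inequality \cite[Corollary 5.17]{Ver}, the second fails with
probability at most $2p^2e^{-cn^{1/5}}$. By Borel--Cantelli,
\begin{equation}\label{eq:regular}
\text{almost surely, $Y$ is regular for all large $n$.}
\end{equation}

\begin{lemma}\label{lem:column}
Let $U$ be a deterministic regular matrix, let $Z \sim \N(0,\Id_n)$, and set
$u:=(Z,f(UZ))$. The following hold for large $n$, uniformly in $U$.
\begin{enumerate}
\item $\|\E[uu^T]-\Id\|=o(1)$.
\item $\E\big(u^TBu-\E[u^TBu]\big)^8 \leq Cn\|B\|_F^8$ for every deterministic
symmetric matrix $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Write $U_j^TZ=s_j\xi_j$, where $s_j=\|U_j\|=1+o(1)$ and
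$\xi_j \sim \N(0,1)$. Put
\[c_j:=\E[\xi_jf(s_j\xi_j)],\qquad w_j:=f(s_j\xi_j)-c_j\xi_j.\]
By dominated convergence, $\E[\xi f(s\xi)] \to 0$ and $\E[f(s\xi)^2] \to 1$ as
$s \to 1$. Hence $c_j=o(1)$ and $\E[w_j^2]=1+o(1)$, uniformly in $j$.

The variable $w_j$ is an odd function of $\xi_j$ and is orthogonal to $\xi_j$.
Since $\E[Z \mid \xi_j]=\xi_jU_j/s_j$, it follows that $\E[Zw_j]=0$. It also
follows that the Hermite expansion of $w_j$ has no terms of degree below three.
For $j \neq j'$, the correlation of $\xi_j$ and $\xi_{j'}$ is $O(n^{-2/5})$, so
Mehler's formula and Cauchy--Schwarz give $|\E[w_jw_{j'}]| \leq Cn^{-6/5}$.
Summing along rows, $\|\E[ww^T]-\Id\| \leq o(1)+Cpn^{-6/5}=o(1)$. Thus the
second moment matrix of $(Z,w)$ is $\Id+o(1)$ in operator norm. The same is true
of
\[u=\begin{pmatrix} \Id & 0 \\ \diag(c_j/s_j)\,U & \Id \end{pmatrix}
\begin{pmatrix} Z \\ w \end{pmatrix},\]
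because the off-diagonal block has norm $o(1)$.

(2) The Jacobian $J$ of the map $Z \mapsto u$ satisfies
$\|J\| \leq 1+\|U\|\max_j |f'(s_j\xi_j)|$ almost everywhere. Therefore
\[\E\|J\|^{16} \leq C+C\sum_j \E|f'(s_j\xi_j)|^{16} \leq Cn.\]
As $f$ is odd, $\E u=0$, and (\ref{eq:pisier}) gives $\E(e^Tu)^{16} \leq Cn$ for
every unit vector $e$. Assume $\|B\|_F=1$, and let $b_l$ and $e_l$ be the
eigenvalues and orthonormal eigenvectors of $B$. Then
$\|Bu\|^2=\sum_l b_l^2(e_l^Tu)^2$ with $\sum_l b_l^2=1$, so
$\E\|Bu\|^{16} \leq Cn$ by Jensen's inequality. The gradient of $u^TBu$ in $Z$
is $2J^TBu$. By (\ref{eq:pisier}) and Cauchy--Schwarz,
\[\E\big(u^TBu-\E[u^TBu]\big)^8 \leq C\,\E\big[\|J\|^8\|Bu\|^8\big] \leq Cn.
\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:forms}]
By (\ref{eq:regular}), we may replace $G_i$ by 0 whenever the matrix $U$ with
rows $Y_1,\ldots,Y_{i-1}$ is not regular. When it is regular, Lemma
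\ref{lem:column} applies conditionally on $X_1,\ldots,X_{i-1}$, with $Z=X_i$ and
$u=\sqrt{n}\,v_i$. Let $\E_i$ denote this conditional expectation.

The nuclear norms of $G_i$ and $G_i^2$ are at most $\sqrt{(n+p)Mn}$ and $Mn$.
Both are $O(n)$, so part (1) of the lemma gives
\[\E_i[v_i^TG_iv_i]=n^{-1}\Tr G_i+o(1),\qquad
\E_i[v_i^TG_i^2v_i]=n^{-1}\Tr G_i^2+o(1),\]
with deterministic error bounds that are uniform in $i$. It remains to control
\[\eta_i:=v_i^TG_iv_i-\E_i[v_i^TG_iv_i],\qquad
\zeta_i:=v_i^TG_i^2v_i-\E_i[v_i^TG_i^2v_i].\]
We have $\|G_i/n\|_F \leq \sqrt{M/n}$ and $\|G_i^2/n\|_F \leq M$, so part (2)
gives $\E\eta_i^8 \leq Cn^{-3}$ and $\E\zeta_i^8 \leq Cn$. The $\zeta_i$ are
martingale differences, and (\ref{eq:burkholder}) gives
$\E(n^{-1}\sum_{j \leq i}\zeta_j)^8 \leq Cn^{-3}$. Summing over $i \leq p$,
\[\E\Big[\max_{i \leq p} \eta_i^8
+\max_{i \leq p}\Big(\frac{1}{n}\sum_{j \leq i}\zeta_j\Big)^8\Big]
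\leq Cn^{-2}.\]
This is summable in $n$, so both maxima tend to 0 almost surely.
\end{proof}

\section{Bounding the largest eigenvalue}\label{sec:barrier}
In this section we prove Theorem \ref{thm:upper}, beginning with the linear
algebra. Fix an interval $[z_-,z_+]$ at distance $d>0$ from $\theta$. It may lie
on either side of $\theta$, which lets us treat both signs of $a$ together.

\begin{definition}
For $z \in [z_-,z_+]$, let $H_i(z)$ be the Schur complement of the block
$(z-\theta)\Id_n$ in $z-L_i$. Explicitly, $H_i(z)$ is the upper left
$i \times i$ block of
\[z-N-\frac{YY^T}{z-\theta}.\]
We call $z$ a \emph{barrier} for $L_i$ if $H_i(z) \succ 0$. Every
$z \in [z_-,z_+]$ counts as a barrier for $L_0$. We write
$R_i(z):=(z-L_i)^{-1}$ when this inverse exists.
\end{definition}

\begin{lemma}\label{lem:update}
Let $z$ be a barrier for $L_i$.
\begin{enumerate}
\item $R_i(z)$ exists, $R_i(z) \succeq -1/d$, and $\Tr R_i(z) \geq -n/d$.
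\item If $0 \leq h \leq z_+-z$, then $z+h$ is a barrier for $L_i$, and
\[\Tr R_i(z+h) \leq \Tr R_i(z)-h(1-h/d)\Tr R_i(z+h)^2.\]
\item If $i<p$ and $D:=z-v_{i+1}^TR_i(z)v_{i+1}>0$, then $z$ is a barrier for
$L_{i+1}$, and
\[\Tr R_{i+1}(z)=\Tr R_i(z)+\frac{1+v_{i+1}^TR_i(z)^2v_{i+1}}{D}.\]
\end{enumerate}
\end{lemma}
\begin{proof}
We use the block inversion formula: if $P$ and $S:=Q-V^TP^{-1}V$ are symmetric
and invertible, then
\begin{equation}\label{eq:block}
\begin{pmatrix} P & -V \\ -V^T & Q \end{pmatrix}^{-1}
=\begin{pmatrix} P^{-1} & 0 \\ 0 & 0 \end{pmatrix}
+\begin{pmatrix} P^{-1}V \\ \Id \end{pmatrix}S^{-1}
\begin{pmatrix} P^{-1}V \\ \Id \end{pmatrix}^T.
\end{equation}

(1) Apply (\ref{eq:block}) with $P=(z-\theta)\Id_n$ and $S=H_i(z)$. The last
term is positive semidefinite, and $|z-\theta| \geq d$.

(2) The derivative of $H_i$ is positive definite on $[z_-,z_+]$, so $z+h$ is a
barrier. Put $R=R_i(z+h)$. The resolvent identity, used twice, and part (1) give
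\[R_i(z)=R+hR^2+h^2R\,R_i(z)\,R \succeq R+h(1-h/d)R^2.\]
Now take traces.

(3) We have $\det(z-L_{i+1})=D\det(z-L_i)$. Dividing by $(z-\theta)^n$ gives
$\det H_{i+1}(z)=D\det H_i(z)>0$, where $\det H_0(z):=1$. So
$H_{i+1}(z) \succ 0$ by Sylvester's criterion. The trace identity follows from
(\ref{eq:block}) with $P=z-L_i$, $V=v_{i+1}$, and $S=D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Assume (\ref{eq:normalization}), and fix any $z_+>\Lambda(g)+a$. By
(\ref{eq:split}) and (\ref{eq:regular}), it suffices to show that almost surely
$N+aYY^T \prec z_+$ for all large $n$.

\medskip\noindent\emph{Parameters.}
Choose $\gamma'>\gamma$ so close to $\gamma$ that $a\gamma'g<1$ and
\[3\delta:=z_+-\frac{1}{g}-\gamma'g-\frac{a}{1-a\gamma'g}>0.\]
Set $\theta:=z_+-1/a$ and $z_-:=z_+-\gamma'g$. The numbers $z_+-\theta=1/a$ and
$z_--\theta=(1-a\gamma'g)/a$ have the same sign, so $[z_-,z_+]$ is at some
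distance $d>0$ from $\theta$. Moreover,
\begin{equation}\label{eq:start}
z_--\frac{1}{z_--\theta}=\frac{1}{g}+3\delta.
\end{equation}
Since $H_p(z_+)=z_+-N-aYY^T$, our goal is to show that $z_+$ is a barrier for
$L_p$. Fix $M$ so large that
\begin{equation}\label{eq:M}
gM(\gamma'-\gamma)>2/d+g\gamma+2\delta.
\end{equation}
Let $h:=g/n$ and $T:=\lfloor \gamma'n \rfloor$. For $0 \leq t \leq T$, let
$z_t:=z_-+th \in [z_-,z_+]$.

\medskip\noindent\emph{Admitting the rows.}
We define a counter $i_t$, starting from $i_0=0$. At step $t \geq 1$, write
$i=i_{t-1}$.
\begin{itemize}
\item If $R_i(z_t)$ exists and $\Tr R_i(z_t)^2 \leq Mn$, we \emph{admit} row
$i+1$: we set $i_t:=i+1$ and $G_{i+1}:=R_i(z_t)$.
\item Otherwise we \emph{wait}: we set $i_t:=i$.
\end{itemize}
Stop at the first time $\tau$ at which $i_\tau=p$ or $\tau=T$, and set $G_j:=0$
for every row $j$ that was not admitted. All decisions up to and including the
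one that admits row $j$ depend only on $L_0,\ldots,L_{j-1}$. Hence $G_j$ is a
function of $X_1,\ldots,X_{j-1}$, and Proposition \ref{prop:forms} applies. Put
$\kappa:=h^2Mn/d$, and note that $T\kappa=O(1)$. Almost surely, for all large
$n$, we thus have $h<d$, $T\kappa \leq \delta n$, and
\begin{equation}\label{eq:good}
v_i^TG_iv_i \leq \frac{1}{n}\Tr G_i+\delta,\qquad
g\sum_{j \leq i}\Delta_j \leq \delta n \qquad \text{for all } i \leq p.
\end{equation}
The rest of the proof is deterministic.

\medskip\noindent\emph{The induction.}
We claim that for $0 \leq t \leq \tau$, the point $z_t$ is a barrier for
$L_{i_t}$, and
\begin{equation}\label{eq:potential}
\Phi_t:=\Tr R_{i_t}(z_t) \leq \frac{n}{z_--\theta}+gi_t-gM(t-i_t)
+g\sum_{j \leq i_t}\Delta_j+t\kappa.
\end{equation}
For $t=0$ this holds with equality. Suppose it holds at time $t-1<\tau$, and
write $i=i_{t-1}$. By Lemma \ref{lem:update}(1) and (2), $z_t$ is a barrier for
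$L_i$, the matrix $R:=R_i(z_t)$ exists, and
\begin{equation}\label{eq:shift}
\Tr R \leq \Phi_{t-1}-h(1-h/d)\Tr R^2.
\end{equation}

If we wait at step $t$, then $\Tr R^2>Mn$. So
$\Phi_t=\Tr R \leq \Phi_{t-1}-gM+\kappa$, and the claim holds at time $t$.

If we admit row $i+1$, then $R=G_{i+1}$. By (\ref{eq:shift}), the induction
hypothesis, and (\ref{eq:good}),
\[v_{i+1}^TRv_{i+1} \leq \frac{\Phi_{t-1}}{n}+\delta
\leq \frac{1}{z_--\theta}+\frac{gt}{n}+3\delta=z_t-\frac{1}{g},\]
where the equality is (\ref{eq:start}). Lemma \ref{lem:update}(3) therefore
applies with $D \geq 1/g$. It shows that $z_t$ is a barrier for $L_{i+1}$, and
that
\[\Phi_t \leq \Tr R+g+g\,v_{i+1}^TR^2v_{i+1}
=\Tr R+h\Tr R^2+g+g\Delta_{i+1}
\leq \Phi_{t-1}+\kappa+g+g\Delta_{i+1}.\]
The last step uses (\ref{eq:shift}) and $\Tr R^2 \leq Mn$. This proves the
claim.

\medskip\noindent\emph{All rows are admitted.}
Suppose $i_\tau<p$, so that $\tau=T$. Lemma \ref{lem:update}(1),
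(\ref{eq:good}), and (\ref{eq:potential}) give
\[-\frac{1}{d} \leq \frac{\Phi_T}{n}
\leq \frac{1}{d}+g\,\frac{p}{n}-gM\,\frac{T-p}{n}+2\delta.\]
For large $n$ this contradicts (\ref{eq:M}), because $p/n \to \gamma$ and
$T/n \to \gamma'$. Hence $i_\tau=p$, and $z_\tau$ is a barrier for $L_p$. By
Lemma \ref{lem:update}(2), so is $z_+$.
\end{proof}

\end{document}
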